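# Spectral Methods for Deep Hierarchical Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms learn the topics of a multi-layer Hierarchical Dirichlet Process (HDP) from moments of order three, provided that the depth and the concentration parameters are supplied. We ask which order is needed when they are not. The answer is governed by the partition function $p(n)$. Consider $L$ layers with generic concentrations and at least $n\ge3$ linearly independent topics. The law of an $n$-word document determines the model up to finitely many choices if and only if $L\le p(n)-2$. With known topics the threshold is $L\le p(n)-1$, and one further word makes the ordered list of concentrations unique. The required length is therefore asymptotic to $\frac{3}{2\pi^2}\ln^2L$. For known topics and arbitrary concentrations, we also give an explicit algorithm that recovers the depth and every layer from $2L+2$ words.

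## 1 Introduction

Hierarchical priors are the standard way to let groups of data share statistical strength. In the Hierarchical Dirichlet Process (HDP) of Teh et al. (2006), topic proportions pass from the root of a tree to the documents at its leaves. Each layer perturbs them by an amount set by its concentration parameter. With one layer the model is Latent Dirichlet Allocation (LDA).

Spectral methods learn such models from the joint law of a few words. Anandkumar et al. (2012, 2014) recover linearly independent LDA topics from three words when the concentration is known, and Do et al. (2025) use moments of all orders to treat dependent topics. The concentration of LDA has recently been removed from the input: three words suffice for $K\ge3$ independent topics (Jiang, 2026), and $2K$ words suffice for $K$ distinct topics (Nguyen and Ho, 2026). For the multi-layer HDP, Tung et al. (2017) showed that tensors of order three recover the topics at any depth. Their tensors involve coefficients computed from the depth and the concentrations, which must be given.

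These coefficients raise a question. For two Dirichlet layers (Tung et al., 2017, Appendix A.1) they are all symmetric in the two concentrations, so order three cannot tell which layer is on top. *How many layers can a document of $n$ words resolve?* Counting parameters gives no guarantee. For instance, a stack of Pitman–Yor layers with zero concentration has the law of a single layer (Pitman, 1999), so its depth is invisible at every length. The partition laws of hierarchical processes are well studied (Ho et al., 2006; Camerlenghi et al., 2019), but we know of no answer to this question beyond one layer.

We show that $n$ words resolve exactly $p(n)-1$ generic layers up to finite ambiguity, where $p(n)$ counts the integer partitions of $n$. Unknown topics cost exactly one layer. Thus three words already fail to determine the topics of a two-layer model, whereas twenty words handle 625 layers. For known topics, one more word removes the finite ambiguity, including the order of the layers.

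**Outline:** The analysis has three steps.

- Write the moment tensor as a linear image of an ordered product, with one factor per layer, in an algebra of dimension $p(n)$.
- Show that Dirichlet layers generate this algebra, so that each new layer adds a direction until none is left.
- Send a concentration to the formal value $-2$, where its factor degenerates, to show that the tangent space of the model determines the top layer.

Section 2 defines the model and the algebra. Section 3 derives the moments, and Section 4 gives the explicit algorithm. Section 5 contains the main results, and Section 6 illustrates them.

## 2 Model Settings

### 2.1 The Hierarchical Dirichlet Process

A *model* consists of a matrix $\Phi\in\mathbb R^{d\times K}$ whose columns $\phi_k$ are linearly independent probability vectors, a positive probability vector $\pi_0\in\mathbb R^K$, and concentrations $\gamma_1,\dots,\gamma_L>0$ with $L\ge1$. A document is generated as follows.

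1. For $\ell=1,\dots,L$, draw $\pi_\ell\sim\mathrm{Dirichlet}(\gamma_\ell\pi_{\ell-1})$.
2. Draw words $x_1,\dots,x_n$ independently from $\Phi\pi_L$, encoded as coordinate vectors.

This is a root-to-leaf path in the $(L+1)$-level tree of Tung et al. (2017). Models that differ by a relabeling of topics are identified. We put $t_\ell=1/\gamma_\ell$. The value $t_\ell=0$ stands for an absent layer. A statement holds for *generic* $t$ if it holds off the zero set of a nonzero polynomial.

The tensor $M_n=\mathbb E[x_1\otimes\cdots\otimes x_n]$ is the law of an $n$-word document, and it determines all lower moments. Like the algorithm of Tung et al., we use only these within-document moments. Correlations between documents at known positions in the tree would carry further information.

### 2.2 Exchangeable Partitions

Fix $n\ge2$. Let $A$ be the space of permutation-invariant complex measures on the set partitions $\rho$ of $[n]$. It has a basis $b_\lambda$, where $b_\lambda$ is the sum of all partitions with block sizes $\lambda$. Hence $\dim A=p(n)$. We write $\#\rho$ and $\#\lambda$ for the number of blocks, and $a|_m$ for the image of $a$ under restriction to $[m]$.

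The product $ab$ is defined bilinearly: draw $\rho$ from $b$, then merge its blocks according to a draw from $a|_{\#\rho}$. This is coagulation, which is associative and preserves exchangeability (Bertoin, 2006, Chapter 4). The unit $1$ is the partition into singletons.

Let $\chi_m(a)$ be the mass that $a|_m$ gives to the partition into singletons, so that $\chi_1$ is total mass. Let $J_m$ be the span of the $b_\lambda$ with $\#\lambda\le m$. Left multiplication by $a$ preserves $J_m$ and acts on $J_m/J_{m-1}$ as the scalar $\chi_m(a)$. Consequently each $\chi_m$ is multiplicative,

$$\prod_{m=1}^n\bigl(a-\chi_m(a)\bigr)=0,\tag{1}$$

and $a$ is invertible exactly when no $\chi_m(a)$ vanishes.

The Ewens distribution with concentration $1/t$ is

$$E_t=\frac1{q(t)}\sum_\rho t^{\,n-\#\rho}\prod_{B\in\rho}(|B|-1)!\;\rho,\qquad q(t)=\prod_{j=1}^{n-1}(1+jt).$$

Its restriction to $[m]$ is given by the same formula with $m$ in place of $n$. In particular $\chi_m(E_t)=\prod_{j<m}(1+jt)^{-1}$ and $E_0=1$. In the proofs $t$ may be any *admissible* complex number, meaning that $q(t)\ne0$. For a vector $t$ we set

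$$g(t)=E_{t_1}E_{t_2}\cdots E_{t_L}.$$

## 3 Spectral Characterization

We first express the moments through $g(t)$ and then study how $g(t)$ moves with $t$. The longer proofs are in the appendices.

### 3.1 Tensorial Moments for the HDP

Define the linear map

$$\mathcal M_\Phi(a)=\sum_\rho a(\rho)\bigotimes_{B\in\rho}\Bigl(\sum_k\pi_{0k}\,\phi_k^{\otimes B}\Bigr),$$

where $\phi_k^{\otimes B}$ occupies the tensor positions in $B$. Let $h$ be its rank. For $L=1$, the formula in the next lemma is in Do et al. (2025, Lemma 1).

**Lemma 1 (Moments of all orders).** *We have $M_n=\mathcal M_\Phi(g(t))$. The kernel of $\mathcal M_\Phi$ is a right ideal contained in $\ker\chi_1$. If $K\ge n$, then $\mathcal M_\Phi$ is injective, so $h=p(n)$.*

**Proof.** Given $\pi_{\ell-1}$, a sample from $\pi_\ell$ is obtained by drawing an Ewens partition and giving each block an independent label from $\pi_{\ell-1}$ (Blackwell and MacQueen, 1973). Iterating from the leaf to the root gives the formula.

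Since $\Phi$ has a left inverse, we may take $\Phi=I$ for the rest. The entries of $\mathcal M_I(a)$ sum to $\chi_1(a)$. Each entry of $\mathcal M_I(ab)$ is a linear combination of entries of the tensors $\mathcal M_I(a|_m)$, and these are marginals of $\mathcal M_I(a)$. This proves the claim about the kernel.

As a polynomial in $z\in\mathbb C^K$, the tensor $\mathcal M_I(b_\lambda)$ is a positive multiple of $\prod_i\sum_k\pi_{0k}z_k^{\lambda_i}$. For $K\ge n$ the sums $\sum_k\pi_{0k}z_k^r$ with $1\le r\le n$ are algebraically independent, since their Jacobian is a scaled Vandermonde matrix. ∎

**Orders 1 to 3.** Put $\mu=M_1=\Phi\pi_0$. Let $c_r(a)$ be the mass that $a|_r$ gives to the one-block partition. After centering, any partition with a singleton contributes zero, so

$$\mathbb E\bigl[(x_1-\mu)\otimes\cdots\otimes(x_r-\mu)\bigr]=c_r(g(t))\sum_k\pi_{0k}(\phi_k-\mu)^{\otimes r},\qquad r=2,3.\tag{2}$$

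The scale of the topics is thus confounded with the hierarchy. Let $\Phi^{(s)}$ have columns $s\phi_k+(1-s)\mu$. Let $\Delta_s:A\to A$ detach each element of $[n]$ into a singleton, independently with probability $1-s$. A detached word has law $\mu$, so

$$\mathcal M_{\Phi^{(s)}}(a)=\mathcal M_\Phi(\Delta_sa).\tag{3}$$

Moreover $\Delta_s\Delta_{s'}=\Delta_{ss'}$, and $c_r(\Delta_sa)=s^rc_r(a)$ for $r\ge2$. These identities are polynomial, so they hold for all complex $s,s'$.

**Lemma 2 (Topics up to dilation).** *Let $K\ge3$. Any model with the same $M_3$ has root weights $\pi_0$ and topics $\Phi^{(s)}$ for some $s>0$.*

The proof adapts the commutator idea that Jiang (2026) used for LDA.

**Order 4 and above.** Here the order of the layers becomes visible. Define

$$Q(x)=\prod_{\ell=1}^L(1+xt_\ell),\qquad P(x)=\sum_{\ell=1}^Lt_\ell^2\prod_{k<\ell}(1+xt_k)\bigl(1+(x+1)t_k\bigr),$$

and put $f_m(\theta)=\theta_1\cdots\theta_m$ and $\psi(\theta)=\theta_1^2-3\theta_1\theta_2+\theta_2^2$.

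**Lemma 3 (Two families of moments).** *For $m\le K$, and with $m\ge2$ in the second formula,*

$$\mathbb E f_m(\pi_L)=\frac{f_m(\pi_0)}{\prod_{j=0}^{m-1}Q(j)},\qquad \mathbb E\,(f_m\psi)(\pi_L)=\frac{f_m(\pi_0)\,\bigl(\psi(\pi_0)+P(m)\bigr)}{\prod_{j=0}^{m+1}Q(j)}.$$

**Proof.** A layer with parameter $t$ and mean $\theta$ gives the monomial with exponent $\alpha$ the expectation $\prod_k\prod_{j<\alpha_k}(\theta_k+jt)\big/\prod_{j<|\alpha|}(1+jt)$. Also

$$(\theta_1+t)(\theta_1+2t)-3(\theta_1+t)(\theta_2+t)+(\theta_2+t)(\theta_2+2t)=\psi(\theta)+t^2.$$

So one layer sends $f_m$ to $f_m/\prod_{j<m}(1+jt)$, and it sends $f_m\psi$ to $(f_m\psi+t^2f_m)/\prod_{j<m+2}(1+jt)$. Induct on $L$. ∎

### 3.2 Tangent Spaces of the HDP

Let $\mathfrak g=\ker\chi_1$. This is a Lie algebra under the commutator, of dimension $D=p(n)-1$. It contains $X(t)=E_t'E_t^{-1}$. With $\tau_j=\chi_j-\chi_{j+1}$ we have

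$$\tau_j(X(t))=\frac j{1+jt},\qquad 1\le j<n.\tag{4}$$

**Lemma 4 (Generation).** *The elements $E_t$ generate $A$ as an algebra. The elements $X(t)$ generate $\mathfrak g$ as a Lie algebra.*

Write $g_\ell=E_{t_1}\cdots E_{t_\ell}$ and $g_0=1$. The partial derivatives of $g(t)$ span $T_L(t)\,g(t)$, where

$$T_L(t)=\operatorname{span}\{g_{\ell-1}X(t_\ell)g_{\ell-1}^{-1}:1\le\ell\le L\}.$$

**Lemma 5 (Transversality).** *For every Lie subalgebra $\mathfrak h\subseteq\mathfrak g$ and generic $t$,*

$$\dim\bigl(\mathfrak h+T_L(t)\bigr)=\min(\dim\mathfrak h+L,\;D).$$

In particular, the Zariski closure $V_L$ of the set of all $g(t)$ is irreducible of dimension $\min(L,D)$. Since $E_0=1$, we have $V_{L-1}\subseteq V_L$.

## 4 Spectral Algorithm for the Layers of the HDP

We begin with a procedure that uses longer documents but works for all concentrations. Assume that $K\ge n\ge2L+2$ and that $\Phi$ is known.

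**Moment estimation.** Applying the pseudoinverse of $\Phi$ to each mode of $M_n$ gives $\mathbb E[\pi_L^{\otimes n}]$. By Lemma 3 this yields $Q(0),\dots,Q(n-1)$ and $P(2),\dots,P(n-2)$.

**Inferring the number of layers.** The polynomials $Q$ and $P$ have degrees $L$ and $2L-2$. Both can therefore be interpolated from these values, and the depth is $\deg Q$.

**Inferring the order of the layers.** Scale both polynomials to be monic. The second coefficient of $Q$ is then $\sum_{k\le L}\gamma_k$. Only the term $\ell=L$ contributes to the top two coefficients of $P$, so its second coefficient is $\sum_{k<L}(2\gamma_k+1)$. These two numbers give $\gamma_L$, and the last layer can then be removed.

> **Algorithm 1: Layer recovery for the HDP**
>
> **Inputs:** $M_n$ and $\Phi$.
>
> 1. **Interpolation.** Compute $Q$ and $P$ from Lemma 3, and set $L=\deg Q$.
> 2. **Reconstruction.** For $\ell=L,\dots,1$:
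>    - Write $Q\propto x^\ell+\alpha x^{\ell-1}+\cdots$ and $P\propto x^{2\ell-2}+\beta x^{2\ell-3}+\cdots$, with $\beta=0$ if $\ell=1$.
>    - Output $\gamma_\ell=\alpha-(\beta-\ell+1)/2$.
>    - Replace $Q(x)$ by $Q(x)/(1+x/\gamma_\ell)$. Then replace $P(x)$ by $P(x)-\gamma_\ell^{-2}Q(x)Q(x+1)$.

**Theorem 6 (Reconstruction for all concentrations).** *Let $K\ge n$.*

1. *If $n\ge2L+2$, then Algorithm 1 returns $L$ and $\gamma_1,\dots,\gamma_L$. No other model with the same topics, of any depth, has the same $M_n$.*
2. *If $n\ge(L+1)^2$, then no other model with at most $L$ layers has the same $M_n$, whatever its topics.*

## 5 Identifiability Bounds

Algorithm 1 uses about $2n$ of the $p(n)-1$ available coordinates. We now show that all of them are informative. Throughout this section, competing models have at most $L$ layers.

### 5.1 Known Topics

**Theorem 7 (Threshold for the concentrations).** *Fix $\Phi$ and $\pi_0$. For generic $t$, the Jacobian of $t\mapsto M_n$ has rank $\min(L,h-1)$. Hence $M_n$ leaves finitely many choices of $t$ if $L\le h-1$, and a continuum otherwise. For $K\ge n$ the condition reads $L\le p(n)-1$.*

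**Proof.** By Lemma 1, $\mathfrak h=\ker\mathcal M_\Phi$ is a Lie subalgebra of $\mathfrak g$ of dimension $p(n)-h$, and $\mathfrak h\,g(t)=\mathfrak h$. So the rank is $\dim(\mathfrak h+T_L(t))-\dim\mathfrak h$, which is $\min(L,h-1)$ by Lemma 5. A rational map on $\mathbb C^L$ of generic rank $L$ has finite generic fibers. If the rank is smaller, the constant rank theorem gives a real fiber of positive dimension through $t$. ∎

For $L\ge p(n)-1$, the laws $g(t)$ therefore fill an open subset of all exchangeable partition laws on $[n]$. The theorem also covers $K<n$. For example, if $\pi_0$ is uniform, then $h$ is the number of partitions of $n$ into at most $K$ parts.

**Theorem 8 (Uniqueness).** *Let $n\ge4$ and $L\le p(n)-1-\lfloor n/2\rfloor$. For generic $t$, the only admissible $s\in\mathbb C^L$ with $g(s)=g(t)$ is $s=t$. Hence, for $K\ge n$ known topics, $M_n$ determines the ordered list $(\gamma_1,\dots,\gamma_L)$.*

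The proof shows that $T_L(t)$ contains $X(\sigma)$ only for $\sigma=t_1$. This is an analogue for ordered products of the trisecant lemma, which gives uniqueness for sums (see Chiantini and Ciliberto, 2002).

Genericity cannot be dropped from the rank formula. If all $t_\ell$ equal $u>0$, then $T_L(t)$ is spanned by iterates of $X(u)$ under conjugation by $E_u$. By (1) this map is diagonalizable with at most $n^2$ distinct eigenvalues. Full rank at tied concentrations therefore requires $n\ge\sqrt L$.

### 5.2 Unknown Topics

**Theorem 9 (Threshold for the topics).** *Let $K\ge n\ge3$, and let $t$ be generic.*

1. *If $L\le p(n)-2$, then only finitely many models have the same $M_n$.*
2. *If $L\ge p(n)-1$, then for every $s<1$ close enough to $1$, some $L$-layer model with topics $\Phi^{(s)}$ has the same $M_n$.*

Call a model *sparse* if some word of positive overall probability has probability zero under some topic.

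**Corollary 10 (Document length).** *Let $L\ge2$, let $n_0$ be the least $n$ with $p(n)>L$, and let $K>n_0$. For generic $t$:*

- *Fewer than $n_0$ words leave a continuum of concentrations, even with known topics.*
- *With known topics, $n_0+1$ words determine the model.*
- *With unknown topics, $n_0+1$ words leave finitely many models, and they determine a sparse model among sparse models.*

*As $L\to\infty$, we have $n_0\sim\frac3{2\pi^2}\ln^2L$.*

**Proof.** The difference $p(n)-p(n-1)$ counts partitions with no part equal to $1$, and $\lfloor n/2\rfloor$ of these have at most two parts. So Theorems 8 and 9(1) apply at $n=n_0+1$. Theorem 7 gives the lower bound. If $\Phi$ is sparse, then the minimum of $\phi^{(s)}_{kv}/\mu_v$ over topics $k$ and words $v$ with $\mu_v>0$ is $1-s$. By Lemma 2, a sparse competitor therefore has the same topics. Finally, $\ln p(n)\sim\pi\sqrt{2n/3}$ (Hardy and Ramanujan, 1918). ∎

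### 5.3 Concentration of Measure

Let $\hat M_n$ be the empirical law of $N$ independent documents. McDiarmid's inequality gives $\|\hat M_n-M_n\|_F\le(1+\sqrt{\ln(1/\delta)})/\sqrt N$ with probability at least $1-\delta$.

In the setting of Theorem 8 with $K\ge n$ known topics, fix a compact subset of $[0,\infty)^L$ containing a generic $t$. Uniqueness and the full rank of the Jacobian give a constant $C$ with $\|s-t\|\le C\|M_n(s)-M_n(t)\|_F$ on this set. With the same probability, the least squares estimate over the set then satisfies

$$\|\hat t-t\|\le 2C\bigl(1+\sqrt{\ln(1/\delta)}\bigr)/\sqrt N.$$

We have no bound on $C$, which may be very large for deep models.

## 6 Examples

Table 1 evaluates the bounds.

| Words $n$ | 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Finitely many models, known topics (exact) | 2 | 4 | 6 | 10 | 21 | 41 | 626 |
| Finitely many models, unknown topics (exact) | 1 | 3 | 5 | 9 | 20 | 40 | 625 |
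| Unique model, known topics (Theorem 8) | – | 2 | 4 | 7 | 17 | 36 | 616 |

*Table 1: Number of generic layers resolved when $K\ge n$.*

As a small case, the concentrations $(1,2)$ and $(2,1)$ give the same $M_3$ and the same $Q=\frac12(x^2+3x+2)$. Their polynomials $P$ are $\frac14(x^2+3x+6)$ and $\frac14(x^2+5x+7)$. The values $P(2)=4$ and $P(2)=21/4$ separate the two models at order four. From order six, Algorithm 1 returns $\gamma_2=2$ and $\gamma_2=1$ respectively.

## 7 Conclusion

When the concentrations of an HDP are unknown, the required tensor order grows with the depth, but only as its squared logarithm. The thresholds for finite identifiability are exact.

Three questions remain open. For unknown topics that are not sparse, we prove uniqueness only from $(L+1)^2$ words. For known topics, we do not decide uniqueness for the last $\lfloor n/2\rfloor$ depths up to the threshold. Finally, we have neither an efficient algorithm nor an explicit sample bound at the shortest length.

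## Appendix A. Proofs for the Spectral Characterization

### A.1 Proof of Lemma 2

Write $c_r=c_r(g(t))>0$. The matrix $\Sigma$ given by (2) with $r=2$ has rank $K-1$, so $K$ is determined. Choose $W$ with columns in the range of $\Sigma$ and $W^\top\Sigma W=I_{K-1}$. Put $w_k=\sqrt{c_2}\,W^\top(\phi_k-\mu)$.

Then $\sum_k\pi_{0k}w_k=0$ and $\sum_k\pi_{0k}w_kw_k^\top=I$. So the vectors $\sqrt{\pi_{0k}}\,(1,w_k)$ form an orthonormal basis of $\mathbb R^K$, and $\langle w_j,w_k\rangle=\delta_{jk}/\pi_{0k}-1$.

The whitened third central moment is $\kappa S$, where $S=\sum_k\pi_{0k}w_k^{\otimes3}$ and $\kappa=c_3c_2^{-3/2}>0$. The slices $S_x=\sum_k\pi_{0k}\langle x,w_k\rangle w_kw_k^\top$ satisfy

$$S_xS_y=\sum_k\pi_{0k}\langle x,w_k\rangle\langle y,w_k\rangle w_kw_k^\top-xy^\top.$$

Hence $[\kappa S_x,\kappa S_y]=\kappa^2(yx^\top-xy^\top)$. Since $K-1\ge2$, this determines $\kappa$, and therefore the tensor $\sum_k\pi_{0k}(1,w_k)^{\otimes3}$.

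An orthogonal decomposition of a symmetric third-order tensor with positive weights is unique (Anandkumar et al., 2014, Theorem 4.1). So the pairs $(\pi_{0k},w_k)$ are determined, and so are the vectors $\Sigma Ww_k=\sqrt{c_2}\,(\phi_k-\mu)$. ∎

### A.2 Proof of Lemma 4

**The associative algebra.** Call $n-\#\rho$ the *defect* of $\rho$. Let $\mathcal F_k$ be the span of the $b_\lambda$ of defect at most $k$, so that $\mathcal F_j\mathcal F_k\subseteq\mathcal F_{j+k}$. We write $\equiv$ for equality modulo terms of lower defect.

Let $v_r$ be the sum of all partitions whose only nonsingleton block has size $r+1$. Modulo lower defect, left multiplication by $v_r$ merges $r+1$ blocks in every possible way. Suppose $\lambda$ has nonsingleton parts $r_1+1,\dots,r_j+1$. Then, modulo lower defect, $v_{r_1}\cdots v_{r_j}$ is a positive multiple of $b_\lambda$ plus terms with fewer than $j$ nonsingleton blocks. By induction on $j$, a subalgebra containing $\mathcal F_{k-1}$ and $v_k$ contains $\mathcal F_k$.

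The algebra generated by the $E_t$ contains the coefficients of the polynomial $q(t)E_t$. The first three are $1$, $v_1$ and $2v_2+b$, where $b$ is the sum of all partitions into two pairs and singletons. Since $v_1^2\equiv3v_2+2b$, the algebra contains $v_2$. For $2\le r\le n-2$, the terms with two disjoint mergers cancel in the commutator, which leaves the Witt-type relation

$$v_rv_1-v_1v_r\equiv\Bigl[\tbinom{r+2}2-(r+2)\Bigr]v_{r+1}.$$

The coefficient is nonzero. By induction the algebra contains every $\mathcal F_k$.

**The Lie algebra.** Let $\mathfrak l\subseteq\mathfrak g$ be generated by the $X(t)$, and put $\mathfrak l^+=\mathfrak l\oplus\mathbb C1$. The functions in (4) are linearly independent, so $(\chi_1,\dots,\chi_n)$ maps $\mathfrak l^+$ onto $\mathbb C^n$. Choose $x\in\mathfrak l^+$ such that the differences $\chi_k(x)-\chi_m(x)$, for $k\ne m$, are nonzero and distinct.

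By (1), $x=\sum_m\chi_m(x)e_m$ for orthogonal idempotents $e_m$ with sum $1$ and $\chi_k(e_m)=\delta_{km}$. Comparing eigenvalues of left multiplication by $x$ gives the first identity below. The other two follow because $(a-\chi_m(a))e_m\in J_{m-1}$ for every $a$:

$$J_m=(e_1+\dots+e_m)A,\qquad e_mAe_m=\mathbb Ce_m,\qquad e_kAe_m=0\quad(k>m).\tag{5}$$

The map $[x,\cdot\,]$ is diagonalizable and preserves $\mathfrak l^+$. Its eigenspaces are $\operatorname{span}(e_1,\dots,e_n)$ and the spaces $e_kAe_m$ with $k<m$. So $\mathfrak l^+$ is the sum of its intersections with these spaces. All $\chi_j$ vanish on the latter spaces, so surjectivity onto $\mathbb C^n$ forces $e_1,\dots,e_n\in\mathfrak l^+$.

Take $y\in e_jAe_k$ and $z\in e_{k'}Ae_m$ with $j<k$ and $k'<m$. If $k\ne k'$, then $yz=0$. If $k=k'$, then $zy=0$ and $yz=[y,z]$. Thus $\mathfrak l^+$ is an associative subalgebra. It contains the solution $E_t$ of $E_t'=X(t)E_t$ with $E_0=1$, so it equals $A$. ∎

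### A.3 Proof of Lemma 5

We follow the standard accessibility argument of control theory (see Jakubczyk and Sontag, 1990). Let $r_L$ be the maximum of $\dim(\mathfrak h+T_L(t))$, which is attained for generic $t$. Then $r_0=\dim\mathfrak h$ and $r_L\le r_{L+1}\le r_L+1$. It suffices to show that $r_{L+1}=r_L$ implies $r_L=D$.

Let $H$ be the connected Lie group of units with Lie algebra $\mathfrak h$. The differential of $(b,t)\mapsto b\,g(t)$, for $b\in H$, has image $b(\mathfrak h+T_L(t))g(t)$. Near a point of maximal rank, the image of this map is a manifold $\mathcal Y$ of dimension $r_L$.

If $r_{L+1}=r_L$, then at such points $g(t)X(s)g(t)^{-1}\in\mathfrak h+T_L(t)$ for every admissible $s$. This says that the vector fields $y\mapsto yX(s)$ are tangent to $\mathcal Y$. So are their Lie brackets. By Lemma 4 the tangent space at $y$ contains $y\mathfrak g$, and hence $r_L=D$. ∎

## Appendix B. Proof of Theorem 6

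**Part 1.** The correctness of the algorithm was shown in Section 4. Suppose another model has the same topics and the same $M_n$. Denote its concentrations by $\tilde\gamma_\ell$ and its polynomial by $\tilde Q$. Then $\tilde Q=Q$ at $0,\dots,2L+1$. By Rolle's theorem,

$$(\ln\tilde Q-\ln Q)'(x)=\sum_\ell\frac1{x+\tilde\gamma_\ell}-\sum_\ell\frac1{x+\gamma_\ell}$$

has at least $2L+1$ positive zeros.

Suppose this function is nonzero and has $r$ poles. The poles are negative and simple, and at most $L$ have negative residue. So at least $r-1-2L$ gaps between consecutive poles have residues of equal sign at both ends, and each such gap contains a zero. This gives at least $r$ zeros in total, although the numerator has degree at most $r-1$.

Hence $\tilde Q=Q$. Both models have depth $L$, and Algorithm 1 returns the concentrations of both.

**Part 2.** Let the other model have parameters $\tilde t$ and depth $\tilde L\le L$. Lemmas 1 and 2 and equation (3) give $g(t)=\Delta_sg(\tilde t)$ for some $s>0$. Since $(L+1)^2\ge2L+2$, it suffices by Part 1 to show that $c=1-s$ is zero.

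Let $F(z)=\sum_{m\ge0}z^m/\bigl(m!\prod_{j<m}\tilde Q(j)\bigr)$, and write $\partial=d/dz$. Then $\tilde Q(z\partial)\,\partial F=F$. Therefore $G(z)=e^{cz}F(sz)=\sum_my_mz^m/m!$ satisfies

$$\tilde Q\bigl(z(\partial-c)\bigr)(\partial-c)G=sG.$$

The operator $z(\partial-c)$ acts on coefficients by $y_m\mapsto m(y_m-cy_{m-1})$. We obtain a recurrence

$$\sum_{i=0}^{\tilde L+1}a_i(m)\,y_{m+1-i}=0\qquad(m\ge0),$$

in which terms with a negative index have zero coefficient. Each $a_i$ is a polynomial of degree at most $\tilde L$, and

$$a_{\tilde L+1}(m)=(-c)^{\tilde L+1}\,\tilde t_1\cdots\tilde t_{\tilde L}\;m(m-1)\cdots(m-\tilde L+1).$$

Conditioning on the set of detached elements shows that $y_m=\chi_m(\Delta_sg(\tilde t))$ for $1\le m\le n$. So $y_m=1/\prod_{j<m}Q(j)$ for $0\le m\le n$. Dividing the recurrence by $y_{m+1}$, we find that

$$\sum_ia_i(x)\prod_{r=0}^{i-1}Q(x-r)$$

vanishes at $x=0,\dots,n-1$. If $c\ne0$, this polynomial has degree exactly $\tilde L+(\tilde L+1)L<n$, which is impossible. ∎

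## Appendix C. Proof of Theorem 8

### C.1 Degeneration of one layer

Put $F_u=E_u^{-1}$. By the definition of the product,

$$E_ub_\lambda=\chi_{\#\lambda}(E_u)\sum_\nu N_{\nu\lambda}\,u^{\#\lambda-\#\nu}b_\nu,$$

where $N$ is a constant matrix and $N-I$ strictly lowers the number of blocks. Inverting this operator and applying it to $1$ gives

$$F_u=\sum_\nu(N^{-1})_{\nu,(1^n)}\,u^{n-\#\nu}\prod_{j<\#\nu}(1+ju)\;b_\nu.$$

So $F_u$ is a polynomial in $u$, and $F_{-1/2}\in J_2$. It follows that $Y(u)=q(u)X(u)=-q(u)E_uF_u'$ is also a polynomial.

With the idempotents of (5), put $e=e_1+e_2$, $\bar e=1-e$ and $\mathfrak c=eA\bar e$. Since $\bar eAe=0$, the space $\mathfrak c$ is a two-sided ideal. Every $\zeta\in A$ splits uniquely as $\zeta^0+\zeta^{\mathfrak c}$, where $\zeta^0$ commutes with $e$ and $\zeta^{\mathfrak c}\in\mathfrak c$. We have $\dim eA=\dim J_2=1+\lfloor n/2\rfloor$. Also $\dim eAe=2$, because $e_1A=J_1=\mathbb Ce_1$. Thus

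$$\dim\mathfrak c=\lfloor n/2\rfloor-1\ge1.$$

Let $\eta=1+2u$. Since $\bar eF_{-1/2}=0$, the element $R_u=eF_u+\eta^{-1}\bar eF_u$ is a polynomial in $u$. No $\chi_m(R_{-1/2})$ vanishes, so $R=R_{-1/2}$ is invertible. From $F_u=(e+\eta\bar e)R_u$ we get, for every $z\in A$,

$$F_uzE_u=\zeta^0+\eta^{-1}\zeta^{\mathfrak c},\qquad\text{where }\zeta=R_uzR_u^{-1}.\tag{6}$$

Differentiating the same factorization gives $F_u'E_u=2\eta^{-1}\bar e+\xi^0+\eta^{-1}\xi^{\mathfrak c}$, where $\xi=R_u'R_u^{-1}$. The polynomial $q$ has a simple zero at $-1/2$. So, as $u\to-1/2$,

$$F_uY(u)E_u=-q(u)F_u'E_u\longrightarrow y\in c\,\bar e+\mathfrak c\quad\text{for some }c\ne0.\tag{7}$$

### C.2 A finite list of subalgebras

For $\sigma\in\mathbb C\cup\{\infty\}$ define $z(\sigma)=Y(\sigma)$, with two exceptions: $z(-1/2)=Y'(-1/2)$, and $z(\infty)$ is the leading coefficient of $Y$. Put $\zeta(\sigma)=Rz(\sigma)R^{-1}$. Let $Z$ be the set of $\sigma$ for which $\zeta(\sigma)$ commutes with $e$.

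The set $Z$ is finite. Otherwise every $RX(\sigma)R^{-1}$ would commute with $e$. Then $e$ would be central by Lemma 4, which contradicts $\mathfrak c\ne0$.

Define

$$\mathfrak h=\mathbb C\bar e+\mathfrak c,\qquad\mathfrak h_\sigma=\mathfrak h+\mathbb C\zeta(\sigma)\quad(\sigma\in Z).$$

These are Lie subalgebras of $\mathfrak g$, because $\mathfrak c$ is an ideal and $\zeta(\sigma)$ commutes with $\bar e$. Their dimensions are at most $\lfloor n/2\rfloor+1$.

We claim that $\zeta(\sigma)\notin\mathfrak h$ for $\sigma\in Z$. Otherwise $\zeta(\sigma)$ is a multiple of $\bar e$. Now $\tau_j(\bar e)\ne0$ exactly when $j=2$, whereas (4) gives $\tau_j(Y(s))=jq(s)/(1+js)$.

- For $j\ne2$, the only common zero of these polynomials is $-1/2$, since $n\ge4$. This zero is simple. That excludes every finite $\sigma$.
- All these polynomials have the same leading term, so $\tau_1(\zeta(\infty))=\tau_2(\zeta(\infty))$. As $\zeta(\infty)\ne0$, that excludes $\sigma=\infty$.

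### C.3 The tangent space determines the top layer

**Lemma 11.** *Under the hypotheses of Theorem 8 and for generic $t$, the only admissible $s\in\mathbb C$ with $X(s)\in T_L(t)$ is $s=t_1$.*

**Proof.** Take $t''=(t_2,\dots,t_L)$ generic, and put $T''=T_{L-1}(t'')$. Since $(L-1)+(\lfloor n/2\rfloor+1)\le D$, Lemma 5 shows that $T''$ meets $\mathfrak h$ and each $\mathfrak h_\sigma$ only in $0$.

Suppose there are admissible $u_i\to-1/2$ and $s_i\ne u_i$ with

$$X(s_i)\in T_L(u_i,t'')=\mathbb CX(u_i)+E_{u_i}T''F_{u_i}.$$

By (4), $X(s_i)$ and $X(u_i)$ are linearly independent. So the plane $\Pi_i=F_{u_i}\operatorname{span}\{Y(u_i),Y(s_i)\}E_{u_i}$ contains a nonzero vector of $T''$. The same then holds for every limit of these planes.

Pass to a subsequence with $s_i\to\sigma\in\mathbb C\cup\{\infty\}$. Put $z_i=(Y(s_i)-Y(u_i))/(s_i-u_i)$ if $\sigma=-1/2$, put $z_i=Y(s_i)/s_i^{\deg Y}$ if $\sigma=\infty$, and put $z_i=Y(s_i)$ otherwise. Then $z_i\to z(\sigma)$. By (6) and (7), $\Pi_i$ is spanned by a vector tending to $y$ and by

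$$w_i=\zeta_i^0+\eta_i^{-1}\zeta_i^{\mathfrak c},\qquad\text{where }\zeta_i\to\zeta(\sigma).$$

After passing to a further subsequence, one of two cases occurs.

- If $\|w_i\|\to\infty$, then $w_i/\|w_i\|$ tends to a nonzero vector of $\mathfrak c$. This vector is independent of $y$, so the planes converge to a plane in $\mathfrak h$.
- If $w_i$ converges, then $\sigma\in Z$ and the limit lies in $\zeta(\sigma)+\mathfrak c$. It is independent of $y$ by Section C.2, so the planes converge to a plane in $\mathfrak h_\sigma$.

Both cases contradict the choice of $t''$.

Hence, for generic $t''$, the conclusion holds for all $t_1$ in a punctured disc around $-1/2$. The set of $t$ where it fails is constructible, by Chevalley's theorem. If this set were Zariski dense, it would contain $(t_1,t'')$ for generic $t''$ and all but finitely many $t_1$. So it lies in a proper algebraic subset. ∎

**Proof of Theorem 8.** For generic $t$, the point $g(t)$ is smooth on $V_L$, with tangent space $T_L(t)g(t)$. Suppose $g(s)=g(t)$. Varying $s_1$ gives a curve in $V_L$ through $g(t)$ with velocity $X(s_1)g(t)$. So $X(s_1)\in T_L(t)$, and Lemma 11 gives $s_1=t_1$. Cancel $E_{t_1}$ and induct on $L$. The statement about $M_n$ follows from Lemma 1, after padding a shorter competitor with zeros. ∎

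## Appendix D. Proof of Theorem 9

The main point is that $V_L$ is not invariant under the maps $\Delta_s$, $s\ne0$, when $1\le L<D$. We deduce this from the fact that $V_L$ is singular along $V_{L-1}$ for $2\le L<D$, which parallels a classical property of secant varieties.

### D.1 Inserting a layer

For admissible $t\in\mathbb C^l$ define

$$U_l(t)=T_l(t)+\operatorname{span}\{g_iX(0)g_i^{-1}:0\le i\le l\}.$$

Inserting a factor $E_u$ after position $i$ gives a curve in $V_{l+1}$. At $u=0$ it passes through $g(t)$ with velocity $g_iX(0)g_i^{-1}g(t)$. Hence the Zariski tangent space of $V_{l+1}$ at $g(t)$ contains $U_l(t)g(t)$.

**Lemma 12.** *For $n\ge4$, $l\ge1$ and generic $t$, we have $\dim U_l(t)\ge\min(l+2,D)$.*

**Proof.** First let $l=1$ and $t>0$. By Lemmas 1 and 3, $P(2)$ is a rational function of $g$ that is regular at units. Its derivative at $u=0$ is $5t^2$ along $E_uE_t$ and $0$ along $E_tE_u$. So $E_tX(0)E_t^{-1}-X(0)$ is nonzero. Every $\tau_j$ vanishes on this element, while $X(0)$ and $X(t)$ have independent images under $(\tau_1,\tau_2)$. Thus $\dim U_1=3$.

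For $l\ge1$ we have

$$U_{l+1}(t_1,\dots,t_{l+1})=U_l(t_1,\dots,t_l)+E_{t_1}U_l(t_2,\dots,t_{l+1})E_{t_1}^{-1}.$$

Suppose the generic dimension does not increase from $l$ to $l+1$. Then

$$E_{t_1}^{-1}U_l(t_1,\dots,t_l)E_{t_1}=U_l(t_2,\dots,t_{l+1})$$

as rational maps to a Grassmannian. If $U_l$ is not constant, let $k\ge1$ be the last argument on which it depends. The right side then depends on $t_{k+1}$ and the left side does not, a contradiction.

So $U_l$ is a constant subspace. It is invariant under conjugation by every $E_u$, and it contains every $X(u)$. It therefore contains $T_D(t)$, which equals $\mathfrak g$ for generic $t$. Thus the dimension increases at every step until it reaches $D$. ∎

### D.2 The model is not invariant under dilation

We show by induction that $V_L$ is not invariant for $1\le L<D$. If the irreducible curve $V_1$ were invariant, it would be the closure of the orbit of $E_1$. The ratio $c_3^2/c_2^3$ is constant on orbits. On $E_t$ it equals $4t(1+t)/(1+2t)^2$, which is not constant. So $V_1$ is not invariant.

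Now let $2\le L<D$, which forces $n\ge4$, and suppose that $V_L$ is invariant. The closure of $\bigcup_s\Delta_sV_{L-1}$ is irreducible and lies in $V_L$. By induction it strictly contains $V_{L-1}$, so it equals $V_L$.

Consequently some $\Delta_sg(t)$, with $t\in\mathbb C^{L-1}$ generic in the sense of Lemma 12, is a smooth point of $V_L$. Since $\Delta_s$ is an automorphism of $V_L$, the point $g(t)$ is smooth too, and its tangent space has dimension $L$. But Lemma 12 shows that this dimension is at least $\min(L+1,D)=L+1$, a contradiction.

### D.3 Proof of the two parts

**Part 1.** Let $\Psi(s,t)=\Delta_sg(t)$ for $s\ne0$ and admissible $t$. The closure of its image is irreducible, and by Section D.2 it strictly contains $V_L$. So it has dimension $L+1$, and the fiber of $\Psi$ through a generic $(s,t)$ is finite. Since $\Psi(ss',t)=\Delta_s\Psi(s',t)$, this finiteness does not depend on $s$. Hence $\Psi^{-1}(g(t))$ is finite for generic $t$.

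By Lemma 2, a competing model has weights $\pi_0$ and topics $\Phi^{(s)}$. Pad its parameter vector $\tilde t$ with zeros to length $L$. Equation (3) and Lemma 1 give $\Psi(s,\tilde t)=g(t)$, which leaves finitely many choices.

**Part 2.** If $L\ge D$, then at a generic positive $t$ the map $g$ is a submersion into the real affine space $\{\chi_1=1\}$. For $s<1$ close to $1$ we can therefore solve $g(\tilde t)=\Delta_{1/s}\,g(t)$ with $\tilde t$ positive. The columns of $\Phi^{(s)}$ are linearly independent probability vectors, and (3) gives

$$\mathcal M_{\Phi^{(s)}}(g(\tilde t))=\mathcal M_\Phi(g(t))=M_n.\qquad∎$$
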